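# Growth of unrolled primal-dual gradients: the exponent 3/4 and its failure for shared weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known asymptotic results for gradients of the unrolled Chambolle-Pock algorithm rely on hypotheses such as geometric decay in the backward pass. We study what remains if one assumes only convexity, fixed convergent step sizes and bounded saddle points. The gradient of the $L$-th iterate with respect to the linear operator is then $O(L)$. If the entries of the operator vary independently in a box, we prove that its root mean square is $O(L^{3/4})$, and we give polyhedral examples that attain this exponent. If one weight moves the operator in a direction of rank $r$, the exponent is at most $1-1/(8r+4)$. It can be as large as $1-O(r^{-1/3}\log r)$ for a two-tap convolution and a suitable convex constraint set. With a shared weight, growth of order $L^{1-\varepsilon}$ also occurs in dequantization instances of dimension $O(\log^2L)$. The last two lower bounds hold on average over the weight and over the depths $1,\dots,L$.**

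***Index Terms*—unrolling, primal-dual algorithm, exploding gradients, weight sharing, lower bounds, dequantization**

## I. Introduction

Let a signal be estimated from an observation $x\in\mathbb R^n$ through the variational problem

$$\hat y\in\operatorname*{argmin}_{y\in\mathbb R^n}\;F(Ky)+G(y-x),\tag{1}$$

where $F$ and $G$ are proper, convex, lower semi-continuous and possibly extended-valued. Choosing $K\in\mathbb R^{k\times n}$ so that $\hat y$ fits a ground truth $y^\dagger$ under a loss $\ell$ is a bilevel problem. We ask how large the gradients used for this task can become.

### A. Algorithm unrolling

In unrolling, one replaces $\hat y$ by an iterate $y^L$ and differentiates $\ell(y^\dagger,y^L)$. Following Brauer and Lorenz [1], we use the Chambolle-Pock iteration [2], started at $y^{-1}=y^0=x$ and $\psi^0=0$:

$$\begin{aligned}\psi^{l+1}&=\operatorname{prox}_{\sigma F^*}\big(\psi^l+\sigma K(2y^l-y^{l-1})\big),\\ y^{l+1}&=x+\operatorname{prox}_{\tau G}\big(y^l-\tau K^\top\psi^{l+1}-x\big).\end{aligned}\tag{2}$$

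Throughout, $\|K\|\le1$, and $\sigma,\tau>0$ are fixed with $\sigma\tau<1$.

The map $K\mapsto y^L$ is locally Lipschitz, so its Jacobian $D_Ky^L$ exists almost everywhere. Our statements concern this classical derivative. Backpropagation computes it whenever the proximal operators are differentiable at the points visited.

Upper bounds on the Jacobian carry over to every locally Lipschitz loss. Lower bounds carry over to $\ell(y^\dagger,y)=\frac12\|y^\dagger-y\|^2$, up to a factor $2n$, for one of the targets $0,e_1,\dots,e_n$. This is because $\ell(0,y)-\ell(e_j,y)=y_j-\frac12$.

### B. Previous work and contribution

Brauer and Lorenz assume that backpropagated gradients decay geometrically, uniformly in $L$ [1, Theorem 2]. This keeps the parameter gradient bounded, and it underlies their limit formula and their truncation scheme. Other convergence results use contractivity [3], [4], partial smoothness with nondegeneracy [5], or strong convexity with additional regularity [6]. The transient growth called the curse of unrolling is analyzed for quadratics in [7] and for smooth contractions in [8], where the derivative error is $O(L\rho^L)$ with $\rho<1$. An example in [4] shows divergent derivatives of the heavy ball method at one parameter value.

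Without such hypotheses, nonexpansiveness gives the bound $O(L)$. We are not aware of an earlier improvement, even on average, that covers all convex $F$ and $G$. Assuming bounded saddle points, we prove the following.

- **Independent entries.** The worst-case root mean square of $D_Ky^L$ over a box of operators has order exactly $L^{3/4}$ (Corollary 4 and Theorem 5).
- **Shared weights.** Along a segment $K_0+tE$, the root mean square grows with an exponent below one that depends only on the rank of $E$ (Theorem 3). No exponent below one works for all ranks (Theorem 8). Nearly linear growth also occurs in the dequantization model of [1], if the dimension may grow like $\log^2L$ (Theorem 7).

The shared-weight examples force every path of approximate solutions to be long. The closest earlier results count the pieces of such paths instead. The exact Lasso path can have exponentially many pieces, while $O(\varepsilon^{-1/2})$ pieces suffice at accuracy $\varepsilon$ [9]. More general parametric problems are treated in [10].

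Several ingredients are borrowed. The proximal point form of (2) is from [11], and Lemma 6 is a case of the ergodic estimate in [2]. Weakly coupled bilinear problems, used in Theorem 5, are standard hard instances for last iterates [12]. Theorem 7 uses product variables as in [13]. Theorem 8 combines a tree embedding of a total order and random projection (cf. [14], [15]) with self-similar sets in the Heisenberg group (cf. [16]).

Section II proves the upper bounds, and Section III constructs the examples.

## II. Theoretical analysis

Put $z^l=(y^l,\psi^{l+1})$ and

$$M=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix},\qquad S=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix},\qquad A(y,\psi)=\partial G(y-x)\times\partial F^*(\psi).$$

The norm $\|\cdot\|_M$ is equivalent to the Euclidean norm, with constants depending only on $\sigma$ and $\tau$. The optimality conditions of the proximal steps read

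$$M(z^{l-1}-z^l)-Sz^l\in A(z^l),\qquad l\ge1.\tag{3}$$

Saddle points are the zeros of $A+S$. We call a set of operators *$R$-admissible* if each $K$ in it satisfies $\|K\|\le1$ and $\|z^0\|\le R$, and has a saddle point of norm at most $R$. Uniqueness is not required. Up to and including Theorem 3, constants $C$ depend only on $\sigma$, $\tau$ and $r$.

Since $A+S$ is monotone, the map $z^{l-1}\mapsto z^l$ is firmly nonexpansive in $\|\cdot\|_M$. Hence the increments $\|z^l-z^{l-1}\|_M$ are nonincreasing, and every saddle point $z^*$ satisfies

$$\|z^l-z^*\|_M^2+\sum_{j=1}^l\|z^j-z^{j-1}\|_M^2\le\|z^0-z^*\|_M^2.$$

It follows that

$$\|z^l\|\le CR,\qquad\|z^l-z^{l-1}\|\le CR\,l^{-1/2}.\tag{4}$$

Now consider an $R$-admissible segment $K_t=K_0+tE$, $t\in[0,1]$. In particular, $\|E\|\le2$. A dot denotes differentiation in $t$, and $M$ and $S$ are evaluated at $K_t$. Define the alternating form

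$$\omega\big((y,\psi),(y',\psi')\big)=\langle\psi',Ey\rangle-\langle\psi,Ey'\rangle.$$

**Lemma 1.** *For $l\ge1$ and all $s,t\in[0,1]$,*

$$(t-s)\,\omega\big(z^l(s),z^l(t)\big)\ge-CR^2l^{-1/2}.\tag{5}$$

*Moreover, for almost every $t$,*

$$\|\dot z^l\|_M^2\le\langle\dot z^{l-1},\dot z^l\rangle_M+\omega(z^l,\dot z^l)+CR\,l^{-1/2}\|\dot z^l\|_M.\tag{6}$$

*Proof.* Let $g=M(z^{l-1}-z^l)$. By skew-symmetry,

$$\langle S_tz^l(t)-S_sz^l(s),\,z^l(t)-z^l(s)\rangle=-(t-s)\,\omega\big(z^l(s),z^l(t)\big).$$

Thus (3) and the monotonicity of $A$ give

$$\langle g(t)-g(s),\,z^l(t)-z^l(s)\rangle+(t-s)\,\omega\big(z^l(s),z^l(t)\big)\ge0.$$

Together with (4), this proves (5). Dividing by $(t-s)^2$ and letting $s\to t$ gives $\langle\dot g,\dot z^l\rangle+\omega(z^l,\dot z^l)\ge0$. Inserting $\dot g=M(\dot z^{l-1}-\dot z^l)+\dot M(z^{l-1}-z^l)$ and using (4) proves (6). □

We have $\|\dot z^0\|\le\sigma\|Ex\|\le CR$, and (6) implies

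$$\|\dot z^l\|_M\le\|\dot z^{l-1}\|_M+CR.\tag{7}$$

This is the elementary $O(L)$ bound. To improve it, observe that $\int\omega(z^l,\dot z^l)\,dt$ is twice a signed area swept by the curve $z^l$. Inequality (5) limits how much this curve can wind, as the next lemma shows.

On $\mathbb R^r\times\mathbb R^r$, let $\omega_0((a,b),(a',b'))=\langle a,b'\rangle-\langle b,a'\rangle$. Set

$$\beta_1=\frac14,\qquad\beta_r=\frac1{8r+4}\quad(r\ge2).$$

**Lemma 2.** *Let $0<\delta\le1$. Let $p:[0,1]\to\mathbb R^{2r}$ be Lipschitz, with $\|p\|\le1$ and $(t-s)\,\omega_0(p(s),p(t))\ge-\delta$ for all $s,t$. Then*

$$\int_0^1\omega_0(p,\dot p)\,dt\le C\big(\delta^{-1}+\delta^{2\beta_r}\|\dot p\|_{L^2}\big).$$

*Proof.* Split $[0,1]$ into $N=\lfloor1/\delta\rfloor$ consecutive closed intervals $I_m$ of equal length, and let $P_m=\operatorname{conv}p(I_m)$. Then

$$\omega_0(u,u')\ge-\frac2{m'-m}\qquad(u\in P_m,\ u'\in P_{m'},\ m<m').\tag{8}$$

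For $m'=m+1$ this is trivial. Otherwise the two intervals are at distance at least $(m'-m)/(2N)$, and (8) follows from the hypothesis and bilinearity.

*Step 1: one interval.* By John's theorem [17], applied in the affine hull of $P_m$, there are a point $c$ and a possibly degenerate centered ellipsoid $\mathcal E$ with

$$c+\mathcal E\subset P_m\subset c+2r\mathcal E.$$

Let $e_1,\dots,e_{2r}$ be orthonormal axes of $\mathcal E$, with semi-axes $1\ge\lambda_1\ge\dots\ge\lambda_{2r}\ge0$. Put

$$\omega_{ij}=\omega_0(e_i,e_j),\qquad q_m=\max_{i<j}|\omega_{ij}|\lambda_j.$$

On $I_m$ we have $p=c+\sum_i\xi_ie_i$ with $|\xi_i|\le2r\lambda_i$, and

$$\omega_0(p,\dot p)=\frac d{dt}\Big[\omega_0(c,p)+\sum_{i<j}\omega_{ij}\xi_i\xi_j\Big]-2\sum_{i<j}\omega_{ij}\xi_j\dot\xi_i.$$

The integral over $I_m$ is therefore at most $C+Cq_m\int_{I_m}\|\dot p\|$. Summation and the Cauchy-Schwarz inequality give

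$$\int_0^1\omega_0(p,\dot p)\,dt\le CN+C\Big(\frac1N\sum_mq_m^2\Big)^{1/2}\|\dot p\|_{L^2}.\tag{9}$$

*Step 2: the case $r\ge2$.* Let $i<j$ attain the maximum defining $q_m$. The alternating sum of the four numbers $\omega_0(c\pm\lambda_ie_i,c\pm\lambda_je_j)$ is $4\lambda_i\lambda_j\omega_{ij}$. So one of them has modulus at least $\lambda_i\lambda_j|\omega_{ij}|\ge q_m^2$. By antisymmetry, there are $u_m,v_m\in P_m$ with $\omega_0(u_m,v_m)\le-q_m^2$.

For $0<\varepsilon\le1$, partition the unit ball into at most $C\varepsilon^{-2r}$ sets of diameter at most $\varepsilon/2$. Suppose that $m<m'$, that $q_m^2>\varepsilon$, and that $v_m$ and $v_{m'}$ lie in the same set. Then $\omega_0(u_m,v_{m'})<-\varepsilon/2$, and (8) forces $m'-m<4/\varepsilon$. Hence at most $C\varepsilon^{-2r-1}$ indices satisfy $q_m^2>\varepsilon$, and

$$\sum_mq_m^2\le\int_0^1\min\{N,C\varepsilon^{-2r-1}\}\,d\varepsilon\le CN^{1-1/(2r+1)}.$$

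With (9), this proves the claim for $r\ge2$.

*Step 3: the case $r=1$.* It suffices to show $\sum_mq_m^2\le C$. Now $\omega_0=\det$ and $q_m=\lambda_2$, so $P_m$ contains a disc of radius $q_m$. Discard the indices with $q_m=0$. Inside each remaining disc, choose a disc of radius $\rho_m=q_m/2$ whose center $d_m$ satisfies $\|d_m\|\ge\rho_m$. Define

$$w_m=\rho_m\|d_m\|\le1,\qquad\Theta_m=\{e\in\mathbb S^1:|\det(e,d_m)|\le\rho_m/4\}.$$

The arc length of $\Theta_m$ is at least $\rho_m/\|d_m\|$.

Suppose that $e\in\Theta_m\cap\Theta_{m'}$ with $m<m'$, and let $h=\max\{\rho_m\|d_{m'}\|,\rho_{m'}\|d_m\|\}$. Expanding in the basis $e,e^\perp$ shows $|\det(d_m,d_{m'})|\le h/2$. Moving one of the two centers within its disc lowers the determinant by $h$. Thus (8) yields $h\le4/(m'-m)$, and so

$$w_mw_{m'}\le h^2\le\frac{16}{(m'-m)^2}.$$

Fix $e$, and let $w$ be the largest $w_m$ with $e\in\Theta_m$. Comparing every other such index with the maximizing one gives

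$$\sum_{m:\,e\in\Theta_m}w_m\le w+2\int_0^\infty\min\Big\{w,\frac{16}{wu^2}\Big\}\,du=w+16\le17.$$

Integrating over $e$, we obtain $\sum_m\rho_m^2\le\sum_mw_m|\Theta_m|\le34\pi$. □

**Theorem 3.** *Let $K_t=K_0+tE$ be an $R$-admissible segment with $\operatorname{rank}E=r\ge1$. Then, for all $L\ge1$,*

$$\Big(\int_0^1\|\dot z^L\|^2\,dt\Big)^{1/2}\le CR\,L^{1-\beta_r},$$

*where $C$ depends only on $\sigma$, $\tau$ and $r$.*

*Proof.* Take a reduced singular value decomposition $E=U\Sigma V^\top$ and set

$$p=\frac1{C_1R}\big(\Sigma^{1/2}V^\top y^l,\ \Sigma^{1/2}U^\top\psi^{l+1}\big).$$

Then $(C_1R)^2\omega_0(p(s),p(t))=\omega(z^l(s),z^l(t))$. For a large enough constant $C_1$, (4) and (5) show that Lemma 2 applies with $\delta=l^{-1/2}$.

Let $W_l^2=\int_0^1\|\dot z^l\|_M^2\,dt$. We integrate (6), use $2\langle a,b\rangle_M\le\|a\|_M^2+\|b\|_M^2$, and apply Lemma 2. This gives

$$W_l^2\le W_{l-1}^2+CR^2l^{1/2}+CR\,l^{-\beta_r}W_l.$$

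Since $W_0\le CR$, summation shows that $W=\max_{l\le L}W_l$ satisfies

$$W^2\le CR^2L^{3/2}+CR\,L^{1-\beta_r}W.$$

The claim follows because $1-\beta_r\ge3/4$. □

By a *box* of operators we mean a product of $kn$ nondegenerate compact intervals.

**Corollary 4.** *Let $\mathcal K$ be an $R$-admissible box. Then*

$$\Big(\int_{\mathcal K}\|D_Ky^L\|^2\,dK\Big)^{1/2}=O(L^{3/4}).$$

*Moreover, $\|D_Ky^L\|=O(L^{5/6}\log L)$ for almost every $K\in\mathcal K$, with a constant depending on $K$.*

*Proof.* Every coordinate direction has rank one, so the first claim follows from Theorem 3 and Fubini's theorem.

For the second claim, fix a coordinate direction and let $L_m=m^6$. By Chebyshev's inequality, the set where $\|\dot z^{L_m}\|_M>m^5\log m$ has measure $O(1/(m\log^2m))$. By the Borel-Cantelli lemma, almost every $K$ lies in only finitely many of these sets. Between $L_m$ and $L_{m+1}$, (7) allows an increase of only $O(m^5)$. □

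## III. Examples

Our examples start from the dequantization problem studied in [1],

$$\min_y\|Ky\|_1\quad\text{s.t.}\quad\|y-x\|_\infty\le\eta/2.\tag{10}$$

Its primal and dual domains are compact, so saddle points exist. The unit ball of operators is $R$-admissible with $R=\|x\|+\eta\sqrt n/2+\sqrt k$. Compactness likewise gives admissibility in all variants below.

### A. Independent entries

**Theorem 5.** *Let $\mathcal K$ be a box in the unit ball of operators. In each of the following cases there is $c>0$ with*

$$\Big(\int_{\mathcal K}\|D_Ky^L\|^2\,dK\Big)^{1/2}\ge cL^{3/4}\qquad\text{for all large }L.$$

*(a) The problem is (10) with $k=n$, the observation $x\ne0$ is sufficiently small, and the interior of $\mathcal K$ contains a singular matrix.*

*(b) We have $n\ge2$, and $x$ and polyhedral $F,G$ are chosen suitably for $\mathcal K$.*

*Proof.* (a) If both projections are omitted, (2) is the iteration for $F^*=G=0$, which has the saddle point $0$. By (4), its iterates have norm at most $C\|x\|$. For small $x$ the projections are therefore inactive for all $K$ and $l$. Eliminating $\psi$ gives

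$$y^{l+1}=(I-\sigma\tau K^\top K)(2y^l-y^{l-1}).$$

Suppose $K^\top Kv=s^2v$, and put $\vartheta=\arcsin(\sqrt{\sigma\tau}\,s)$. Induction shows that $\langle v,y^L\rangle=\langle v,x\rangle\varphi_L(\vartheta)$, where

$$\varphi_L(\vartheta)=\cos^L\vartheta\,\cos(L\vartheta),\qquad\varphi_L'(\vartheta)=-L\cos^{L-1}\vartheta\,\sin((L+1)\vartheta).$$

On $[0,L^{-1/2}]$ we have $\cos^{L-1}\vartheta\ge1/2$. Hence, for large $L$,

$$\int_0^{L^{-1/2}}\varphi_L'(\vartheta)^2\,d\vartheta\ge cL^{3/2}.\tag{11}$$

By a small perturbation of the given singular matrix, we find an interior matrix of rank $n-1$ whose kernel is not orthogonal to $x$. Near it, the smallest eigenvalues of $KK^\top$ and $K^\top K$ are simple, with smooth unit eigenvectors $u$ and $v$. Let $s=u^\top Kv$ be the signed singular value.

Adding $h\,uv^\top$ to $K$ preserves $u$ and $v$ and adds $h$ to $s$. So $s$ can serve as one local coordinate, and $\|D_Ky^L\|\ge c|\varphi_L'(\vartheta)|$ in a neighborhood. Integrating (11) over the other coordinates proves the claim.

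(b) Choose an interior matrix $K_0$ and unit vectors with $u^\top K_0v=0$. Let $F=|\langle u,\cdot\rangle|$, let $G$ be the indicator function of $[-1,1]v$, and let $x$ be a small nonzero multiple of $v$. Then (2) reduces to the scalar iteration of part (a) with $s=u^\top Kv$, and (11) applies. □

### B. A shared weight in the dequantization model

The remaining examples use the average $\tilde y^L=\frac1L\sum_{l=1}^Ly^l$. For any points $t^{(0)}<\dots<t^{(N)}$ in an interval $J$,

$$\frac1L\sum_{l=1}^L\int_J\|\dot y^l\|\,dt\ \ge\ \sum_{i=1}^N\big\|\tilde y^L(t^{(i)})-\tilde y^L(t^{(i-1)})\big\|.\tag{12}$$

**Lemma 6.** *Let $F=\|\cdot\|_1$, and let $G(\cdot-x)$ be the indicator function of a compact convex set $\mathcal C\ni x$. If $Ky^*=0$ for some $y^*\in\mathcal C$, then $\tilde y^L\in\mathcal C$ and*

$$\|K\tilde y^L\|_1\le C\,\frac{\operatorname{diam}(\mathcal C)^2+k}L,$$

*where $C$ depends only on $\sigma$ and $\tau$.*

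*Proof.* All $y^l$ lie in $\mathcal C$. Let $z=(y^*,\psi)$ with $\|\psi\|_\infty\le1$, so that $0\in A(z)$. By (3) and monotonicity,

$$\langle Ky^l,\psi\rangle=\langle Sz^l,z^l-z\rangle\le\langle z^{l-1}-z^l,z^l-z\rangle_M\le\tfrac12\|z^{l-1}-z\|_M^2-\tfrac12\|z^l-z\|_M^2.$$

Sum over $l$ and maximize over $\psi$. □

**Theorem 7.** *Fix $\eta>0$ and $0<\varepsilon<1$. For every sufficiently large $L$ there are a dimension $k=n=O(\log^2L)$, a quantized observation $x\in\{\eta/2,3\eta/2\}^n$ and a segment $K_t$ with $\|K_t\|\le1$ such that the iterates for (10) satisfy*

$$\frac1L\sum_{l=1}^L\int_0^1\|\dot y^l\|\,dt\ge L^{1-\varepsilon}.$$

*The weight $t$ enters $O(\log L)$ entries, and $K_t$ is invertible for all but finitely many $t$.*

*Proof.* We design the problem so that an approximate solution reveals the digits of $t$. Fix a multiple $B\ge6$ of $3$ with $\log(B/3)/\log(4B)>1-\varepsilon$. The number $m$ of digits is chosen below.

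*Step 1: the instance.* The coordinates of $y$ are $y_0$, $p_{jb}$, $f_{jb}$, $g_{jb}$ and $w_{ia,jb}$, where $1\le j\le m$, $1\le i<j$ and $0\le a,b<B$. Thus

$$n=1+3mB+B^2\binom m2\le B^2m^2.$$

Choose $x$ so that $y_0\in[\eta,2\eta]$ and all other coordinates lie in $[0,\eta]$. Consider the linear forms

$$\sum_bp_{jb}-y_0,\qquad f_{jb}+g_{jb}-p_{jb},\qquad\sum_aw_{ia,jb}-p_{jb},\qquad\sum_bw_{ia,jb}-p_{ia},$$

$$\Lambda_{jb}=(t-bB^{-j})\,p_{jb}-\sum_{i<j}B^{-i}\sum_aa\,w_{ia,jb}-B^{-j}f_{jb}.$$

There are $m+2mB+Bm(m-1)<n$ of them. Take them as the rows of $nK_t$ and fill up with zero rows. All coefficients lie in $[-1,1]$, so $\|K_t\|<1$. The weight $t$ enters $mB$ entries.

Write $t=\sum_jt_jB^{-j}$ in base $B$, and let $\theta_j=B^j(t-\sum_{i\le j}t_iB^{-i})\in[0,1]$. All forms vanish at the feasible point

$$y_0=\eta,\quad p_{jb}=\eta\mathbf 1_{b=t_j},\quad w_{ia,jb}=\eta\mathbf 1_{a=t_i}\mathbf 1_{b=t_j},\quad f_{jb}=\theta_jp_{jb},\quad g_{jb}=p_{jb}-f_{jb}.$$

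Hence Lemma 6 applies.

*Step 2: stability of the digits.* Divide $\tilde y^L$ by its coordinate $y_0$, and keep the names of the coordinates. Let $\zeta$ be the sum of the absolute values of all forms at this vector. Lemma 6 gives $\zeta\le C_2n^2/L$ with $C_2=C_2(\sigma,\tau,\eta)$.

Assume that $\theta_1,\dots,\theta_m\in[1/3,2/3]$, and put $d_j=\sum_b|b-t_j|\,p_{jb}$. By the definition of $\Lambda_{jb}$,

$$B^{-j}\big[(t_j+\theta_j-b)p_{jb}-f_{jb}\big]=\Lambda_{jb}+\sum_{i<j}B^{-i}\Big[\sum_a(a-t_i)w_{ia,jb}+t_i\Big(\sum_aw_{ia,jb}-p_{jb}\Big)\Big].\tag{13}$$

We have $0\le f_{jb}\le p_{jb}+|f_{jb}+g_{jb}-p_{jb}|$, and $t_j+\theta_j-b$ is at distance at least $|b-t_j|/3$ from $[0,1]$. The bracket on the left of (13) therefore has modulus at least

$$\tfrac13|b-t_j|\,p_{jb}-|f_{jb}+g_{jb}-p_{jb}|.$$

For the right side, note that

$$\sum_{a,b}|a-t_i|\,w_{ia,jb}\le d_i+B\sum_a\Big|\sum_bw_{ia,jb}-p_{ia}\Big|.$$

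Take absolute values in (13) and sum over $b$. Each form occurs at most once, with a coefficient of at most one. Therefore

$$\tfrac13B^{-j}d_j\le\zeta+\sum_{i<j}B^{-i}d_i.$$

The right side grows by a factor of at most $4$ from $j$ to $j+1$, so $d_m\le(4B)^m\zeta$.

Choose $m$ maximal with $8C_2B^4m^4(4B)^m\le L$. Then $d_m\le1/8$ and $\zeta\le1/8$. It follows that $\sum_{b\ne t_m}p_{mb}\le1/8$ and $p_{m,t_m}\ge3/4$. Before normalization, the coordinate $p_{m,t_m}$ of $\tilde y^L$ is thus at least $3\eta/4$, and every other $p_{mb}$ is at most $\eta/4$.

*Step 3: counting.* Consider the $(B/3)^m$ points with $t_1,\dots,t_m\in\{B/3,\dots,2B/3-1\}$ and $\theta_m=1/2$. They satisfy the assumption of Step 2, because $\theta_j=(t_{j+1}+\theta_{j+1})/B$. Consecutive points have different digits $t_m$, so their outputs differ by at least $\eta/2$. The right side of (12) is at least

$$\frac\eta2\big((B/3)^m-1\big)=L^{\log(B/3)/\log(4B)-o(1)},$$

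which exceeds $L^{1-\varepsilon}$ for large $L$.

This finite sum is continuous in $K_0$. We may therefore replace $K_0$ by a nearby invertible matrix, which makes $\det K_t$ a nonzero polynomial. □

These instances have $R=O(\log L)$. Along every rank-one segment in the unit ball, Theorem 3 bounds the same quantity by $O(L^{3/4}\log L)$. The faster growth is therefore due to the shared weight, and the growing dimension alone cannot produce it.

### C. A convolution in fixed dimension

With a different constraint set, one instance works for all large $L$ and on every interval of weights.

**Theorem 8.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $r$. Let $n=2r$, $k=r$ and*

$$(K_ty)_i=\tfrac12(t\,y_i-y_{i+r}),\qquad t\in[0,1].$$

*There are a compact convex set $\mathcal C$ and $c>0$ such that the iterates for $\min_{y\in\mathcal C}\|K_ty\|_1$, started at any $x\in\mathcal C$, satisfy*

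$$\frac1L\sum_{l=1}^L\frac1{|J|}\int_J\|\dot y^l\|\,dt\ge c\,L^{1-C_0r^{-1/3}\log r}$$

*for every nondegenerate interval $J\subset[0,1]$ and all $L\ge L_0(r,J,\sigma,\tau)$.*

*Proof. Step 1: vectors that encode an order.* Let $B=2^\nu$, and write each $i\in\{0,\dots,B-1\}$ with $\nu$ binary digits. Take orthonormal vectors $e_w,f_w$, indexed by the binary words of length less than $\nu$. Define $(a_i,b_i)$ as $\nu^{-1/2}$ times a sum over the $\nu$ proper prefixes $w$ of $i$. The summand is $(f_w,e_w)$ if the next digit of $i$ is $1$, and $(e_w,-f_w)$ otherwise. Then $a_i$ and $b_i$ are unit vectors, and

$$\langle b_i,a_j\rangle=\operatorname{sign}(i-j)/\nu.$$

By the Johnson-Lindenstrauss lemma [18], any $N$ points admit a linear map into dimension $O(\epsilon^{-2}\log N)$ that preserves squared distances up to a factor $1\pm\epsilon$. Apply it to $0$ and all $a_i,b_i$, with $\epsilon=1/(12\nu)$. By polarization, inner products change by at most $3\epsilon$. After division by $\sqrt2$, we have vectors of norm at most one in dimension $d=O(\nu^3)$ with

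$$\operatorname{sign}(i-j)\,\langle b_i,a_j-a_i\rangle\ge\frac1{4\nu}=:32\lambda\qquad(i\ne j).\tag{14}$$

In particular, $\|a_i-a_j\|\ge32\lambda$. Choose $\nu$ of order $r^{1/3}$ and pad with zeros so that $d=r-2$.

*Step 2: repetition on all scales.* Let $Q$ be the set of $X=(a,b,h)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with $\|a\|,\|b\|\le2$ and $|h|\le1$. Define

$$T_iX=\big(a_i+\lambda a,\ b_i+\lambda b,\ \lambda\langle b_i,a\rangle+\lambda^2h\big),\qquad\Omega(X,X')=h-h'+\langle b,a'-a\rangle.$$

The $T_i$ are contractions of $Q$ into itself. Direct expansion gives

$$\Omega(T_iX,T_iX')=\lambda^2\,\Omega(X,X'),\qquad\big|\Omega(T_iX,T_jX')-\langle b_i,a_j-a_i\rangle\big|\le16\lambda.\tag{15}$$

In the second estimate, the two last coordinates contribute at most $6\lambda$, the term $\lambda\langle b_i,a'-a\rangle$ at most $4\lambda$, and the term containing $\lambda b$ at most $6\lambda$.

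For a digit sequence $\iota=(\iota_1,\iota_2,\dots)$, put

$$s_\iota=\sum_j\iota_jB^{-j},\qquad X_\iota=(a_\iota,b_\iota,h_\iota)=\lim_{m\to\infty}T_{\iota_1}\cdots T_{\iota_m}0.$$

If $\iota$ and $\iota'$ first differ at position $j$, then $s_\iota-s_{\iota'}$ is zero or has the sign of $\iota_j-\iota_j'$. By (14) and (15),

$$(s_\iota-s_{\iota'})\,\Omega(X_\iota,X_{\iota'})\ge\lambda^{2j}\,|s_\iota-s_{\iota'}|.\tag{16}$$

Define vectors in $\mathbb R^r$ by

$$u_\iota=(1,a_\iota,h_\iota),\qquad v_\iota=(h_\iota-\langle b_\iota,a_\iota\rangle,\ b_\iota,\ -1).$$

Then $\langle v_\iota,u_{\iota'}\rangle=\Omega(X_\iota,X_{\iota'})$ and $\|v_\iota\|_\infty\le5$. Let $\mathcal C$ be the convex hull of the compact set of all points $(u_\iota,s_\iota u_\iota)$. Since $K_t(u,su)=\frac12(t-s)u$, Lemma 6 applies for every $t\in[0,1]$.

*Step 3: locating the output.* Let $w$ be a word of $m$ digits, and let $t=s_\iota$ be the midpoint of the corresponding interval of length $B^{-m}$. Write $\tilde y^L(t)$ as a convex combination of points $(u_{\iota'},s_{\iota'}u_{\iota'})$. Let $\mu$ be the total weight of the sequences $\iota'$ that do not begin with $w$.

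These sequences satisfy $|t-s_{\iota'}|\ge B^{-m}/2$. By (16), all other sequences contribute nonnegatively to $\langle v_\iota,K_t\tilde y^L\rangle$. Hence

$$\tfrac12\,\mu B^{-m}\lambda^{2m}\le2\langle v_\iota,K_t\tilde y^L\rangle\le10\,\|K_t\tilde y^L\|_1.$$

Lemma 6 now gives $\mu\le C_3(B/\lambda^2)^m/L$ with $C_3=C_3(r,\sigma,\tau)$.

Choose $m$ maximal with $C_3(B/\lambda^3)^m\le L$, so that $\mu\le\lambda^m$. Put $a_w=\sum_{j\le m}\lambda^{j-1}a_{w_j}$. The distance $\|a_{\iota'}-a_w\|$ is at most $2\lambda^m$ if $\iota'$ begins with $w$, and at most $4$ otherwise. The block of $\tilde y^L(t)$ that averages the $a_{\iota'}$ is therefore within $6\lambda^m$ of $a_w$.

*Step 4: counting.* If $w$ and $w'$ differ only in the last digit, then $\|a_w-a_{w'}\|\ge32\lambda^m$. The outputs at the two midpoints thus differ by at least $20\lambda^m$. For large $m$, the interval $J$ contains at least $|J|B^m/2$ pairs of consecutive midpoints of this kind.

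Write $\lambda=B^{-\alpha}$, so that $\alpha=\log_2(128\nu)/\nu=O(r^{-1/3}\log r)$. For large $r$ we have $\alpha<1/4$. The right side of (12) is then at least

$$10\,|J|\,(B\lambda)^m\ge c\,|J|\,L^{(1-\alpha)/(1+3\alpha)}\ge c\,|J|\,L^{1-4\alpha}.\qquad\square$$

The proof uses only that the output is feasible, Lipschitz in $t$ and accurate to $O(1/L)$ in the objective. Every method with these properties has a mean derivative of at least this order.

For the iteration (2), Theorem 8 implies that the mean of $\|\dot y^L\|$ over $J$ has at least the stated order for infinitely many $L$. A surrogate of norm $O(b)$, such as a sum of $b$ uniformly bounded backpropagated terms, cannot approximate it with small relative mean error unless $b$ is also of at least that order.

Finally, let $\gamma(r)$ be the infimum of all $\gamma$ such that $\|\dot y^L\|_{L^2}=O(L^\gamma)$ for all problems (1) and all admissible segments with $\operatorname{rank}E\le r$. Theorem 3, Theorem 5(a) with $n=1$, and Theorem 8 give

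$$\gamma(1)=\frac34,\qquad1-\frac{C_0\log r}{r^{1/3}}\le\gamma(r)\le1-\frac1{8r+4}\quad\text{for large }r.$$

## IV. Conclusion

Without the decay hypothesis of [1], convexity and bounded saddle points still force the root mean square of unrolled gradients to grow sublinearly. For independently learned entries, the worst-case exponent is exactly $3/4$. For a shared weight, it tends to one as the rank of the direction grows, at a rate between $1/r$ and $r^{-1/3}\log r$.

Three questions remain open. We have not determined the exact order of $1-\gamma(r)$. The shared-weight lower bounds are proved on average over the depth, and we do not know whether they hold at every large depth. Theorem 5(a) uses an observation much smaller than the quantization step, so for (10) with quantized data and independent entries the exponent may be below $3/4$.
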